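# Beating the greedy bound by an unbounded amount for the minimum label spanning tree problem with bounded color classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Label Spanning Tree problem asks for a spanning tree of an edge-colored graph that uses as few colors as possible. Suppose that no color occurs on more than $r$ edges. Then 2-switch local search has ratio $(r+1)/2$, the greedy algorithm has ratio $H_r=1+\frac12+\dots+\frac1r$, and the best published ratio that we know is $H_r-1/6$.

We give a randomized algorithm with expected polynomial running time and ratio $\ln r-\alpha\log^* r+C$, where $\alpha>0$ and $C$ are absolute constants. Its advantage over $H_r$ thus tends to infinity with $r$. The same bound holds for the integrality gap of Wolsey's linear relaxation. The constants are poor, and the earlier ratios are improved only for very large $r$.

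*Keywords:* Graph algorithms; approximation algorithms; minimum label spanning tree; randomized rounding; integrality gap.

## 1 Introduction

An instance of the *Minimum Label Spanning Tree problem* (MinLST) is a connected graph $G=(V,E)$ on $n\ge2$ vertices, in which every edge carries one of $q$ colors. Parallel edges are allowed. A set of colors is *feasible* if its edges connect all of $V$. We look for a feasible set of minimum cardinality, and denote this cardinality by OPT. In the special case $\mathrm{MinLST}_r$, each color is carried by at most $r$ edges.

The problem goes back to Chang & Leu [3], and Krumke & Wirth [10] gave a logarithmic approximation for it. Brüggemann, Monnot & Woeginger [1] studied $\mathrm{MinLST}_r$. They proved that local optima of the 2-switch neighborhood are within a factor $(r+1)/2$ of OPT, and that no $k$-switch neighborhood guarantees a factor below $r/2$. Xiong, Golden & Wasil [16] showed that the greedy algorithm has ratio $H_r$, which also follows from Wolsey's theorem on submodular covering [15]. Hassin, Monnot & Segev [9] lowered the ratio to $H_r-1/6$.

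If all edges share one vertex, then $\mathrm{MinLST}_r$ becomes the set cover problem with sets of size at most $r$. For this case Duh & Fürer [4] obtained the ratio $H_r-1/2$, and Fürer & Yu [5] raised the saving to about $0.64$ for large $r$; see Gupta, Lee & Li [7] for an overview. Trevisan [14] showed that the ratio $\ln r-O(\ln\ln r)$ is NP-hard to achieve. So the leading term $\ln r$ cannot be improved. All the improvements of $H_r$ listed above save a bounded amount.

**Results of this paper.** We show that an unbounded amount can be saved for $\mathrm{MinLST}_r$. There are absolute constants $\alpha>0$ and $C$, and a randomized algorithm with expected polynomial running time, that always returns a feasible set of at most
$$(\ln r-\alpha\log^* r+C)\cdot \mathrm{OPT}$$
colors (Theorem 5.1). Here $\log^* r$ is the number of times the natural logarithm must be applied to $r$ to reach a value at most 1. The same factor bounds the integrality gap of Wolsey's relaxation (Corollary 5.2). The result concerns unit color costs, and it gives nothing new for small $r$.

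The algorithm repeats one step, which is described in Section 2. This step samples colors from a fractional solution for a long time, and then adds colors that are much more efficient than the average. In Sections 3 and 4 we show that every sufficiently long step saves a constant times OPT against the greedy bound. In Section 5 we fit $\Omega(\log^* r)$ such steps into one run.

Several tools come from earlier work. The relaxation is Wolsey's [15]. Using a rounding procedure as a separation routine is due to Carr, Fleischer, Leung & Phillips [2], and Gupta & Levin [8] combine rounding and separation for submodular covering. That small pairwise overlaps lead to economical covers is the principle behind the work of Rödl [13] and Pippenger & Spencer [11]. Our choice of a time at which overlaps are small resembles the conditioning argument of Raghavendra & Tan [12]. The only outside result needed in the proofs, apart from elementary martingale theory, is the ellipsoid method [6].

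## 2 The sampling step

The *components* of a color set $S$ are the vertex sets of the connected components formed by the edges with colors in $S$. Let $D(S)$ be their number minus one, and put $\Delta_c(S)=D(S)-D(S+c)$. The rank function of a graph is submodular. Hence $D(S)-D(S\cup Q)$ is nonincreasing in $S$, and it is at most $\sum_{c\in Q}\Delta_c(S)$.

For $X\subseteq V$, let $\partial X$ be the set of colors that have an edge with exactly one end in $X$. These colors *touch* $X$. A color $c$ *joins* two distinct components of $S$ if they lie in the same component of $S+c$; it then touches both. Touched components are merged in groups of at least two. Therefore,
$$D(S)-D(S\cup Q)\ \ge\ \tfrac12\cdot\#\{\text{components of $S$ touched by some color of }Q\}. \tag{1}$$
In particular, adding a color $c$ destroys the at most $2\Delta_c(S)$ components that it touches, and creates at most $\Delta_c(S)$ new ones.

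We write $x(Z)=\sum_{c\in Z}x_c$. Let $P_z$ be the polytope of all vectors $x\ge0$ with $\sum_c x_c=z$ and
$$\sum_c x_c\Delta_c(S)\ \ge\ D(S)\qquad\text{for all color sets }S, \tag{2}$$
$$x(\partial X)\ \ge\ 1\qquad\text{for all }\emptyset\ne X\subsetneq V. \tag{3}$$
Wolsey's relaxation minimizes $\sum_c x_c$ subject to $x\ge 0$ and (2). The inequality (3) follows from (2), applied to the set of colors outside $\partial X$. For $z=\mathrm{OPT}$, the incidence vector of an optimal solution lies in $P_z$.

We will not test membership in $P_z$. Instead, we call a color set $S$ *legal* for $x$ if (2) holds for $S$ and (3) holds for every component $X\neq V$ of $S$. This can be checked in polynomial time.

**Definition 2.1** *Let $x\ge0$ satisfy $\sum_c x_c=z\ge1$. Let $B$ be a color set, and let $\lambda\ge4$ and $T\ge1$ be reals with $D(B)e^{-T}\le\lambda z$. The sampling step works as follows.*

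- *Every color $c$ arrives according to an independent Poisson process of rate $x_c$. For $0\le t\le T$, the set $S_t$ consists of $B$ and the colors that have arrived up to time $t$.*
- *Starting from $S_T$, add colors one by one as long as some color lowers $D$ by at least $2\lambda$. The resulting set is $S'$.*

*The step is sound if, with probability at least $1-1/n$, all sets $S_t$ are legal for $x$.*

We put $F(t)=\mathbb E\,D(S_t)$, and we define the *profit* of a color set $S$ by
$$\Pi(S)=\max_Q\ \bigl(D(S)-D(S\cup Q)-2\lambda|Q|\bigr).$$

**Observation 2.2** *The value $D(S_T)-D(S')$ is at least $2\lambda|S'\setminus S_T|$ and at least $\Pi(S_T)$.*

**Proof.** The first bound holds by construction. For the second, every set $Q$ satisfies $D(S_T\cup Q)\ge D(S'\cup Q)\ge D(S')-2\lambda|Q|$. ■

**Observation 2.3** *In a sound step, the function $e^t(F(t)-1)$ is nonincreasing, and $F(T)\le\lambda z+1$. Moreover, for $0\le s\le T-1$,*
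$$\mathbb E\sum_c x_c\Delta_c(S_{T-s})\ \le\ 3e^s\lambda z. \tag{4}$$

**Proof.** We have $-F'(t)=\mathbb E\sum_c x_c\Delta_c(S_t)$. Since the step is sound and $D<n$, this is at least $F(t)-1$. Hence $e^t(F(t)-1)$ is nonincreasing, and $F(T-s)\le e^s\lambda z+1$. The function $-F'$ is nonincreasing as well, so
$$-F'(T-s)\le F(T-s-1)\le e^{s+1}\lambda z+1\le3e^s\lambda z.\qquad ■$$

## 3 Bundles of colors

This section and the next prove that a long step either lowers $D$ faster than Observation 2.3 promises, or ends in a set of large profit. We fix the constants $\beta=e^{-120}/2$ and $\varepsilon=\beta/100$.

**Theorem 3.1** *There is an absolute constant $\lambda_0$ such that every sound step with $\lambda\ge\lambda_0$, $T\ge\exp(\exp(\lambda^2))$ and $F(T)\ge\lambda z/2$ satisfies $\mathbb E\,\Pi(S_T)\ge\varepsilon\lambda z$.*

Until the end of Section 4, we consider a step that satisfies these hypotheses, and we assume that
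$$\mathbb E\,\Pi(S_T)<\varepsilon\lambda z. \tag{5}$$
We take $\lambda_0$ large enough for the finitely many numerical inequalities in $\lambda$ that appear below. The symbols $\mathbb E_t$ and $\Pr_t$ denote conditioning on the arrivals up to time $t$.

The first aim is to find many components that can be merged with one fixed neighbor by many different colors. Let $X$ be a component of $S$. An ordered pair $(a,a')\in\partial X\times\partial X$ is *linked* if $a$ joins $X$ to a component that is touched by $a'$. Let $\ell(X,S)$ be the sum of $x_ax_{a'}$ over all linked pairs.

**Lemma 3.2** *The expected number of components $X$ of $S_T$ with $x(\partial X)\le30$ and $\ell(X,S_T)\ge10^{-3}$ is at least $2\beta\lambda z$.*

**Proof.** Let $\mathcal X$ be the family of components $X$ of $S_{T-4}$ with $1\le x(\partial X)\le30$. By soundness, the expected number of components with $x(\partial X)<1$ is at most 2. By (1) and (4), the expected number with $x(\partial X)>30$ is at most $6e^4\lambda z/30$. Observation 2.3 now gives
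$$\mathbb E|\mathcal X|\ \ge\ F(T-4)-1-e^4\lambda z/5\ \ge\ e^4(\lambda z/2-1-\lambda z/5)\ \ge\ 13\lambda z .$$

Condition on the arrivals up to time $T-4$, and consider $X\in\mathcal X$. Let $A_X$ be the set of colors of $\partial X$ that arrive in $(T-4,T]$, and put $S^X=S_T\setminus A_X$. Then $A_X$ and $S^X$ are independent, and $X$ is a component of $S^X$. Let $\tilde X$ be the component of $S_T$ that contains $X$. Call a color $c\in\partial X$ *private* for $X$ if $X$ is the only component of $S^X$ inside $\tilde X$ that $c$ touches.

If $c$ is private for $X$, then $c$ touches $\tilde X$, and every edge of color $c$ that leaves $\tilde X$ starts in $X$. So $c$ and $\tilde X$ determine $X$. By (1) and (4),
$$\mathbb E\sum_{X\in\mathcal X}x(\{c: c\text{ is private for }X\})\ \le\ 6\lambda z. \tag{6}$$

If $c\in\partial X$ is not private, it touches a component $Y\ne X$ of $S^X$ inside $\tilde X$. Take a shortest chain $X=Y_0,Y_1,\dots,Y_k=Y$ of components of $S^X$ in which $Y_{i-1}$ is joined to $Y_i$ by a color $a_i\in A_X$. If $k=1$, then $(a_1,c)$ is linked. If $k\ge2$, then $a_1\ne a_2$ and $(a_1,a_2)$ is linked.

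The colors $a\in\partial X$ belong to $A_X$ independently, each with probability at most $4x_a$. Given $S^X$, the expected $x$-weight of the non-private colors in $\partial X$ is therefore at most $(4+30\cdot16)\,\ell(X,S^X)$. If $\ell(X,S^X)<10^{-3}$, the private colors thus have expected weight at least $1/2$. By (6), the expected number of such $X$ is at most $12\lambda z$.

Hence, in expectation at least $\lambda z$ members of $\mathcal X$ satisfy $\ell(X,S^X)\ge10^{-3}$. For each of them, independently of $S^X$, we have $A_X=\emptyset$ with probability at least $e^{-120}$. In that event $S^X=S_T$. ■

Call a color *light* for $S$ if $\Delta_c(S)\le\lambda^2$, and *heavy* otherwise. For components $X\neq Y$ of $S$, let $Z(X,Y)$ be the set of light colors that join $X$ to $Y$. If $x(Z(X,Y))\ge\lambda^{-3}$ for some $Y$, we select one such $Y$ by a fixed rule, and call $Z(X,Y)$ the *bundle* of $X$. Let $M$ be the expected number of components of $S_T$ that have a bundle.

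**Lemma 3.3** *We have $\beta\lambda z\le M\le2\lambda z$.*

**Proof.** The upper bound follows from $M\le F(T)+1$.

Let $N$ be the expected number of components $X$ of $S_T$ for which the heavy colors in $\partial X$ have $x$-weight at least $10^{-5}$. By (4), the expected weight of all heavy colors is at most $3z/\lambda$. Put every heavy color $c$ into a set $Q$ independently with probability $1-\exp(-10^5x_c)$. Then $Q$ touches each of these components with probability at least $1/2$, and (1) yields $\mathbb E\,\Pi(S_T)\ge N/4-6\cdot10^5z$. Together with (5) this gives $N\le\beta\lambda z$.

Now consider a component $X$ that is counted in Lemma 3.2 but not in $N$. Its linked pairs with a heavy member have weight at most $2\cdot30\cdot10^{-5}$. The remaining linked pairs show that
$$\sum_{Y\neq X} x(Z(X,Y))\cdot x(\{a'\in\partial X\cap\partial Y: a'\text{ is light}\})\ \ge\ 4\cdot10^{-4}.$$
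A light color touches at most $2\lambda^2$ components, so the second factors add up to at most $60\lambda^2$. Thus some $Y$ satisfies $x(Z(X,Y))\ge4\cdot10^{-4}/(60\lambda^2)\ge\lambda^{-3}$. ■

Next we find a time from which two independent continuations of the process rarely produce overlapping bundles. An *item* is a pair $o=(X,Z)$ with $X\subseteq V$, $Z\subseteq\partial X$ and $x(Z)\ge\lambda^{-3}$. We write $o'=(X',Z')$ for a second item. Put
$$p_t(o)=\Pr\nolimits_t(X\text{ is a component of }S_T\text{ with bundle }Z),\qquad \xi=(\ln T)^{-1/2}\le e^{-\lambda^2/2}.$$
Given $\gamma>0$, two items are *far* if $X\ne X'$ and $x(Z\cap Z')\le\gamma$. Otherwise they are *near*.

**Lemma 3.4** *There is a deterministic time $t_0\in[0,T-1]$ such that, for $\gamma=\xi/(T-t_0)$,*
$$\mathbb E\sum_{o,o'\text{ near}}p_{t_0}(o)\,p_{t_0}(o')\,x(Z\cap Z')\ \le\ 5\lambda^8\xi z.$$

**Proof.** Define $h_c(S)=\min\{\Delta_c(S),\lambda^2\}$ and $J_t(c,a)=\mathbb E_t[h_c(S_T)-h_c(S_T+a)]\ge0$. The martingale $\mathbb E_t\,h_c(S_T)$ lies in $[0,\lambda^2]$, and it jumps by $-J_t(c,a)$ when $a$ arrives at time $t$. Its variance is the expected sum of its squared jumps. Hence
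$$\mathbb E\int_0^T\sum_a x_aJ_t(c,a)^2\,dt\ \le\ \lambda^4. \tag{7}$$

Suppose that $c$ and $a$ both lie in a set $Z(X,Y)$ for $S$. Adding an extra edge between $X$ and $Y$ lowers $\Delta_c(S)$ by one, and the ends of this edge are connected in $S+a$. So $\Delta_c(S+a)\le\Delta_c(S)-1$. As $c$ is light, we get $h_c(S)-h_c(S+a)\ge1$. Also, $c$ lies in the bundles of at most $2\lambda^2$ components. Consequently
$$\sum_{o:\ c,a\in Z}p_t(o)\le2\lambda^2J_t(c,a),$$
and
$$\kappa(t):=\mathbb E\sum_{o,o'}p_t(o)p_t(o')\,x(Z\cap Z')^2\ \le\ 4\lambda^4\,\mathbb E\sum_{c,a}x_cx_aJ_t(c,a)^2.$$

By (7), $\int_0^T\kappa(t)\,dt\le4\lambda^8z$. Since $\int_0^{T-1}dt/(T-t)=\ln T$, some $t_0\le T-1$ satisfies $(T-t_0)\kappa(t_0)\le4\lambda^8\xi^2z$. The pairs with $x(Z\cap Z')>\gamma$ then contribute at most $\kappa(t_0)/\gamma\le4\lambda^8\xi z$. The other near pairs have $X=X'$. Since $\sum_Zp_{t_0}(X,Z)\le1$, they contribute at most $\gamma M\le2\lambda\xi z$. ■

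## 4 Colors that touch many components

We fix $t_0$ and $\gamma$ as in Lemma 3.4, and write $p=p_{t_0}$. We will show that far items survive until time $T$ almost independently. Some colors then lie in many surviving bundles, and a random choice of such colors contradicts (5). Everything in this section belongs to the analysis only.

For an item $o$, let $\omega_o(c)=1/x(Z)$ if $c\in Z$, and $\omega_o(c)=0$ otherwise. Then
$$\sum_c x_c\,\omega_o(c)=1,\qquad \omega_o(c)\le\lambda^3,\qquad \sum_c x_c\,\omega_o(c)\,\omega_{o'}(c)\le\lambda^6\gamma\ \text{ for far }o,o'. \tag{8}$$
For a vector $v$ indexed by the items, we put $v[c]=\sum_o v(o)\omega_o(c)$.

One arrival might change the prospects of very many items. To prevent this, we maintain an auxiliary color set $Q$ during $[t_0,T]$. It starts empty. Whenever a color satisfies $\mathbb E_t\,\Delta_c(S_T\cup Q)\ge\lambda^2$, we *insert* it into $Q$. Insertions are made one at a time, and in such expectations the current $Q$ is held fixed. These expectations are continuous between arrivals, and neither an arrival nor an insertion increases them. So after the insertions at time $t_0$, they never exceed $\lambda^2$.

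Let $\sigma_t(X)=\Pr_t(X\text{ is a component of }S_T\cup Q)$, again for the current $Q$. Every item has three weights:

- a *live weight* $b_t(o)=u(o)\sigma_t(X)$;
- a *dead weight* $d_t(o)$;
- a *total weight* $w_t(o)=b_t(o)+d_t(o)$.

Before the first insertion, $d(o)=0$ and $u(o)=p(o)/\sigma_{t_0}(X)$, where $0/0=0$. The values $u$ and $d$ change only at insertions. Suppose that an insertion changes $\sigma_t(X)$ from $\sigma$ to $\sigma'$. If $\sigma'>\sigma$, we multiply $u(o)$ by $\sigma/\sigma'$. Otherwise we add $u(o)(\sigma-\sigma')$ to $d(o)$. Thus insertions leave $w_t$ unchanged, and $\sum_Zu(X,Z)\le1$ holds throughout.

Finally, put $K=\lambda^8$. A color $c$ *retires* as soon as $d_t[c]\ge6\lambda^5\lceil\lambda^2\rceil$.

**Lemma 4.1** *The weights have the following properties.*

*(a) The vector $w_t$ is a martingale that starts at $p$. An arrival of $a$ changes it by a vector $\delta_t^a$ with $\|\delta^a_t\|_1\le3\lambda^2$. Between arrivals it moves with velocity $-\sum_a x_a\delta_t^a$.*

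*(b) We have $\mathbb E\sum_o d_T(o)\le4\varepsilon\lambda z$. Moreover, $\sum_Zb_T(X,Z)\le1$, and this sum is zero unless $X$ is a component of $S_T\cup Q$.*

*(c) We always have $b_t[c]\le2\lambda^5$. Up to the retirement of $c$, we have $w_t[c]\le K$ and $(w_t+\delta^a_t)[c]\le K$ for every $a$.*

*(d) Every color retires with probability at most $2^{-\lambda^2}$.*

**Proof.** (a) For fixed $Q$, each $\sigma_t(X)$ is a martingale whose drift compensates its jumps, and insertions do not move $w_t$. Adding $a$ to $S_T\cup Q$ destroys or creates at most $3\Delta_a(S_T\cup Q)$ components. Hence $\|\delta_t^a\|_1\le3\,\mathbb E_t\Delta_a(S_T\cup Q)\le3\lambda^2$.

(b) Each insertion lowers $\mathbb E_tD(S_T\cup Q)$ by at least $\lambda^2$. Let $R$ be the sum of these decreases. Then $R\ge\lambda^2|Q|$ for the final set $Q$. Between insertions the quantity $\mathbb E_tD(S_T\cup Q)$ is a martingale, so $\mathbb ER=\mathbb E[D(S_T)-D(S_T\cup Q)]$. Therefore
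$$\mathbb E\,\Pi(S_T)\ge(1-2/\lambda)\,\mathbb ER\ge\mathbb ER/2,$$
and (5) gives $\mathbb ER\le2\varepsilon\lambda z$.

Inserting $c$ increases the total dead weight by at most the expected number of destroyed components, which is at most $2\,\mathbb E_t\Delta_c(S_T\cup Q)$. So $\sum_od_T(o)\le2R$. The second claim holds because $\sigma_T(X)$ is the indicator that $X$ is a component of $S_T\cup Q$.

(c) Initially $p[c]\le2\lambda^2\cdot\lambda^3$, since $c$ lies in at most $2\lambda^2$ bundles. Insertions do not increase live weights. After the insertions at time $t_0$ we have
$$b_t[c]\le\lambda^3\sum_{X:\,c\in\partial X}\sigma_t(X)\le2\lambda^3\,\mathbb E_t\Delta_c(S_T\cup Q)\le2\lambda^5.$$
This remains true after any arrival. The bounds on $w_t[c]$ follow from $2\lambda^5+6\lambda^5\lceil\lambda^2\rceil\le K$.

(d) Since $w_t[c]$ is a martingale, the expected increase of $d_t[c]$ after any stopping time is at most the current value $b_t[c]\le2\lambda^5$. One insertion increases $d_t[c]$ by at most $2\lambda^5$. So when $d_t[c]$ has just reached a multiple of $6\lambda^5$, it must grow by at least $4\lambda^5$ to reach the next one. By Markov's inequality this has conditional probability at most $1/2$. Retirement requires it to happen $\lceil\lambda^2\rceil$ times. ■

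Let $j=\lceil64\lambda\rceil$ and $\nu_c=p[c]$. For a color with $\nu_c\ge1$ and an item $o$, define the polynomial
$$\varphi_{c,o}(v)=\nu_c^{-(j-1)}\sum_{(o_2,\dots,o_j)}\ \prod_{i=2}^j\omega_{o_i}(c)\,v(o_i),$$
where the sum runs over all sequences for which $o,o_2,\dots,o_j$ are pairwise far. For $\nu_c<1$ we put $\varphi_{c,o}=0$. Let $w^c_t$ be the process $w_t$, stopped at the retirement of $c$. The *load* of $o$ is
$$L_o(t)=\sum_c x_c\,\omega_o(c)\,\varphi_{c,o}(w^c_t).$$
By (8) and Lemma 4.1(c), we have $0\le L_o(t)\le K^{j-1}$ and $L_o(t_0)\le1$.

**Lemma 4.2** *We have $\mathbb E\sum_o w_T(o)\,(L_o(T)-1)^2\le6z$.*

**Proof.** We first consider time $t_0$. For a color with $\nu_c\ge1$, draw $j$ items independently, each with distribution $p(o)\omega_o(c)/\nu_c$. Let $\pi_c$ be the probability that they are pairwise far. Then
$$\sum_op(o)L_o(t_0)=\sum_{c:\,\nu_c\ge1}x_c\nu_c\pi_c,\qquad \sum_op(o)=\sum_cx_c\nu_c.$$
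The colors with $\nu_c<1$ contribute at most $z$ to the last sum. A union bound for $1-\pi_c$ and Lemma 3.4 yield
$$\mathbb E\sum_op(o)(1-L_o(t_0))\ \le\ z+j^2\lambda^6\cdot5\lambda^8\xi z\ \le\ 2z. \tag{9}$$

Next we follow the quantity
$$\Psi_t=\sum_ow_t(o)\,(L_o(t)-L_o(t_0))^2.$$
It starts at zero, and it does not change at insertions or retirements. Between retirements it equals $f(w_t)$ for a polynomial
$$f(v)=\sum_ov(o)e_o(v)^2,\qquad e_o(v)=L_o(v)-L_o(t_0).$$
Here $L_o(v)$ evaluates the terms of the unretired colors at $v$, and keeps the terms of the retired colors at their stopped values.

Consider the convex region of all $v\ge0$ with $v[c]\le K$ for every unretired $c$. Let $\partial'$ and $\partial''$ denote derivatives with respect to $v(o')$ and $v(o'')$. For an unretired color we have
$$0\le\partial'\varphi_{c,o}\le jK^{j-2}\omega_{o'}(c),\qquad 0\le\partial'\partial''\varphi_{c,o}\le j^2K^{j-3}\omega_{o'}(c)\,\omega_{o''}(c).$$
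The first derivative vanishes unless $o$ and $o'$ are far. The second vanishes unless $o'$ and $o''$ are far. Using (8) and $v[c]\le K$, we obtain
$$\partial'L_o\le jK^j\lambda^6\gamma,\qquad \sum_ov(o)\,\partial'L_o\le jK^j,\qquad \sum_ov(o)\,\partial'\partial''L_o\le j^2K^j\lambda^6\gamma.$$
Moreover $|e_o|\le K^j$, and
$$\partial'\partial''f=2e_{o'}\,\partial''L_{o'}+2e_{o''}\,\partial'L_{o''}+2\sum_ov(o)\bigl(\partial'L_o\,\partial''L_o+e_o\,\partial'\partial''L_o\bigr).$$
Throughout the region we therefore have $|\partial'\partial''f|\le\Gamma\gamma$, where $\Gamma=8j^2K^{2j}\lambda^6=\exp(O(\lambda\ln\lambda))$.

By Lemma 4.1(c), both $w_t$ and $w_t+\delta_t^a$ lie in this region. Lemma 4.1(a) and Taylor's theorem now give
$$\begin{aligned}\mathbb E\,\Psi_T&=\mathbb E\int_{t_0}^T\sum_ax_a\bigl(f(w_t+\delta^a_t)-f(w_t)-\nabla f(w_t)\cdot\delta^a_t\bigr)\,dt\\&\le(T-t_0)\cdot z\cdot\tfrac12\Gamma\gamma\,(3\lambda^2)^2\ =\ \tfrac92\,\Gamma\lambda^4\xi z\ \le\ z,\end{aligned}$$
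where the last step uses $\xi\le e^{-\lambda^2/2}$.

Since $w_t$ is a martingale and $0\le L_o(t_0)\le1$, inequality (9) implies $\mathbb E\sum_ow_T(o)(1-L_o(t_0))^2\le2z$. The sum in the lemma thus has expectation at most $2\cdot z+2\cdot2z$. ■

**Proof of Theorem 3.1.** We have $\mathbb E\sum_ow_T(o)=M\ge\beta\lambda z$. By Lemma 4.2 and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_ow_T(o)\,|L_o(T)-1|\ \le\ \sqrt{6zM}\ \le\ M/10. \tag{10}$$
Let $L'_o$ be the part of $L_o(T)$ that comes from the colors that never retire. By Lemma 4.1(c) and (d),
$$\mathbb E\sum_ob_T(o)\,(L_o(T)-L'_o)\ \le\ K^j\,2^{-\lambda^2}z\ \le\ z. \tag{11}$$

For a color that never retires, put
$$g_c=\frac{x_c}{j}\sum_ow_T(o)\,\omega_o(c)\,\varphi_{c,o}(w_T).$$
For the other colors put $g_c=0$. Form a set $Q'$ by taking every color independently with probability $1-e^{-g_c}$. By (10),
$$\mathbb E|Q'|\le\frac1j\,\mathbb E\sum_ow_T(o)L'_o\le\frac{2M}{j}.$$

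The value $g_c$ is $1/j$ times a symmetric sum over ordered $j$-tuples of pairwise far items. A given vertex set $X$ occurs in at most one position of such a tuple, and the terms in which it occurs vanish unless $c\in\partial X$. Counting the $j$ possible positions gives
$$\sum_{c\in\partial X}g_c\ \ge\ \sum_Zw_T(X,Z)\,L'_{(X,Z)}\ \ge\ m_X:=\sum_Zb_T(X,Z)\min\{L'_{(X,Z)},1\}.$$
By Lemma 4.1(b) we have $m_X\le1$, and $m_X>0$ only for components of $S_T\cup Q$. Such a component is touched by $Q'$ with probability at least $1-e^{-m_X}\ge m_X/2$.

We have $\min\{L'_o,1\}\ge1-|L_o(T)-1|-(L_o(T)-L'_o)$. So Lemma 4.1(b), (10) and (11) yield
$$\mathbb E\sum_Xm_X\ \ge\ M-4\varepsilon\lambda z-M/10-z\ \ge\ M/2.$$
By (1), adding $Q'$ to $S_T\cup Q$ lowers $D$ by at least $M/8$ in expectation. By submodularity, the same holds for adding $Q'$ to $S_T$. Hence
$$\mathbb E\,\Pi(S_T)\ \ge\ \frac M8-2\lambda\cdot\frac{2M}{j}\ \ge\ \frac M{16}\ \ge\ \frac{\beta\lambda z}{16}\ >\ \varepsilon\lambda z.$$
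This contradicts (5). ■

## 5 Approximation ratio and integrality gap

We now chain the sampling steps. We use the ellipsoid method in the following form [6, Section 6.4]. Given a separation routine for a rational polytope whose inequalities have polynomial encoding length, it finds a point of the polytope or reports emptiness, using polynomial time and polynomially many calls. As usual, we ignore the negligible rounding errors in sampling real random variables.

**Theorem 5.1** *There are absolute constants $\alpha>0$ and $C$ with the following property. For every $r\ge2$, a randomized algorithm with expected polynomial running time always finds a feasible color set for $\mathrm{MinLST}_r$ of size at most $(\ln r-\alpha\log^*r+C)\cdot\mathrm{OPT}$.*

**Proof.** We run the following procedure for $z=1,\dots,q$ and keep the best result. A value of $z$ is abandoned if $P_z$ is found to be empty. For the ratio it suffices to consider a value with $P_z\ne\emptyset$, such as $z=\mathrm{OPT}$. Then (2) for $S=\emptyset$ gives $n-1\le rz$.

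Take $\lambda_0\ge6/\varepsilon$ as in Theorem 3.1, and write $\exp^{(k)}$ for the $k$-fold exponential. If $r<\exp^{(4)}(\lambda_0)$, any spanning tree uses at most $rz$ colors, and the claim holds for large $C$. Otherwise let $m\geq 1$ be the largest integer with $\exp^{(4m)}(\lambda_0)\le r$. Then $m\ge\frac14\log^*r-O(1)$. Put $\lambda_i=\exp^{(4i)}(\lambda_0)$ for $i<m$, and $\lambda_m=r$. Define the potentials
$$\Phi_i(S)=|S|+D(S)/\lambda_i+(\ln\lambda_i-1)z .$$
They are nonnegative, and $\Phi_m(\emptyset)\le z\ln r$.

We start from the empty set and perform the stages $i=m,m-1,\dots,1$. Stage $i$ receives a set $B$, and it must find a set $S'$ with
$$\Phi_{i-1}(S')\ \le\ \Phi_i(B)-\varepsilon z/4. \tag{12}$$
It uses sampling steps with
$$\lambda=\lambda_{i-1},\qquad T=\ln(\lambda_i/\lambda)+\mu-1,\qquad\text{where }\mu=\frac{D(B)}{\lambda_iz}.$$
These parameters satisfy $D(B)e^{-T}=\lambda z\,\mu e^{1-\mu}\le\lambda z$ and $T\ge\exp^{(3)}(\lambda)-\ln\lambda-1\ge\exp(\exp(\lambda^2))$. They also satisfy $\Phi_i(B)=|B|+(T+\ln\lambda)z$.

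Suppose that the step is sound for some vector $x$. We have $\mathbb E|S_T|\le|B|+Tz$, so Observation 2.2 yields
$$\mathbb E\,\Phi_{i-1}(S')\ \le\ \Phi_i(B)-z+\frac{F(T)}{\lambda}-\frac{\mathbb E\,\Pi(S_T)}{2\lambda}.$$
If $F(T)<\lambda z/2$, the right side is at most $\Phi_i(B)-z/2$. Otherwise Observation 2.3 and Theorem 3.1 bound it by $\Phi_i(B)+1/\lambda-\varepsilon z/2$. In both cases it is at most $\Phi_i(B)-\varepsilon z/3$. By Markov's inequality, (12) then holds with probability at least
$$\frac{\varepsilon z}{12\,\Phi_i(B)}\ \ge\ \frac{\varepsilon}{12(q+n+\ln r)}.$$

To find a suitable $x$, we run the ellipsoid method on $P_z$. For a query point $x$, we first check $x\ge0$ and $\sum_cx_c=z$. Then we repeat the sampling step until one of the following happens.

- The output satisfies (12). Then the stage is finished.
- One of the at most $q+1$ sets $S_t$ is not legal. Then we hand the violated inequality to the ellipsoid method.

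If the step is sound, the first event has inverse polynomial probability. If it is not sound, the second event has probability greater than $1/n$. So every query takes expected polynomial time. After polynomially many queries the stage is finished, or $P_z$ is found to be empty, or a point of $P_z$ is found. In the last case the step is sound for that point, and repeating it finishes the stage.

After stage 1 we hold a set $S$ with $\Phi_0(S)\le(\ln r-\varepsilon m/4)z$. We complete it greedily. While $D>\lambda_0z$, inequality (2) for a point of $P_z$ shows that some color lowers $D$ by more than $\lambda_0$. Afterwards at most $\lambda_0z$ further colors are needed. The final feasible set therefore has size at most
$$|S|+D(S)/\lambda_0+\lambda_0z\ \le\ \Phi_0(S)+\lambda_0z\ \le\ (\ln r-\varepsilon m/4+\lambda_0)\,z .$$
This proves the theorem with $\alpha=\varepsilon/16$. ■

**Corollary 5.2** *For every instance of $\mathrm{MinLST}_r$ with $r\ge2$, the value OPT is at most $\ln r-\alpha\log^*r+C$ times the optimal value of Wolsey's relaxation.*

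**Proof.** Let $x$ be an optimal fractional solution and let $z$ be its value. Then $x\in P_z$, and $z\ge1$ by (3). The analysis above does not need $z$ to be an integer. Every step with this vector $x$ is sound, so every stage achieves (12) with positive probability. ■

With Trevisan's lower bound [14], the largest amount that can be subtracted from $\ln r$ in expected polynomial time lies between $\Omega(\log^*r)$ and $O(\ln\ln r)$, unless NP = ZPP. Its true order is open. We also do not know whether Theorem 5.1 can be derandomized, or extended to colors with arbitrary costs.
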